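# SHARP REGULARITY OF POWER UTILITY MAXIMIZATION ALONG A LINE OF CONTINUOUS SEMIMARTINGALE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For returns $R+\varepsilon\widetilde R$, the optimal expected utility is known to have a quadratic expansion at $\varepsilon=0$ when $\widetilde R$ is suitably dominated by $R$. We determine its regularity along the whole line of models, without such domination. The returns are continuous, their Sharpe ratios are dominated by one process with bounded square integral, and the relative risk aversion is a constant $\gamma$. We prove that the value function has finite $p^*$-variation in $\varepsilon$, where $p^*=\max(\gamma,1/\gamma)$. No smaller exponent works for all models. Indeed, for $\gamma\neq1$, every compactly supported Hölder function of order greater than $1/p^*$ is, up to a constant, the logarithm of the certainty equivalent along a line of one-stock Brownian models with bounded coefficients. Thus a first-order expansion exists at almost every $\varepsilon$ for logarithmic utility, but can fail throughout an interval for every other $\gamma$. For logarithmic utility and one stock, the attainable compactly supported continuous functions are those in the Besov space $B^1_{1,1}$. A two-stock example shows that the variation bound fails with jumps.

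*2020 Mathematics Subject Classification.* 91G10, 93E20, 60H30, 26A45.

*Key words and phrases.* Optimal investment, model perturbation, $p$-variation, opportunity process, reverse Hölder inequality.

## 1. Introduction

We investigate the value $u(x,\varepsilon)$ of the optimal investment problem with returns

$$R^\varepsilon=R+\varepsilon\widetilde R$$

as $\varepsilon$ runs through an interval. Mostovyi and Sîrbu [MS21] expand this function to second order at $\varepsilon=0$. Their perturbation may contain a martingale orthogonal to that of $R$, so the space of traded risks turns as $\varepsilon$ changes. Their hypotheses bound $\widetilde R$ in terms of the base model, and thereby limit the speed of this turning near $\varepsilon=0$.

Every $R^\varepsilon$ can serve as a base model, and relative bounds at one point of the line need not hold at another. This raises three questions.

1. Does an expansion nevertheless exist at almost every point of the line?
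2. What regularity in $\varepsilon$ is common to all lines of models?
3. Which functions of $\varepsilon$ are value functions?

We consider continuous returns in any dimension and any filtration, and a constant relative risk aversion $\gamma$. The only condition on the market is a bound on the Sharpe ratios, Assumption 2.1. The answers are governed by

$$p^*:=\max(\gamma,1/\gamma).$$

(a) The value function has finite $p^*$-variation. For $\gamma\ne1$, it has finite $p$-variation for some $p<p^*$.

(b) For $\gamma\neq1$, the latter property characterizes the continuous value functions on a compact interval, up to normalization and a change of the parameter. Without any change of the parameter, all compactly supported Hölder functions of order greater than $1/p^*$ occur, including Weierstrass functions.

(c) For $\gamma=1$, the value function is differentiable almost everywhere, but the quadratic expansion can fail throughout an interval. For one stock, we characterize the attainable compactly supported continuous functions by a Besov condition.

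Earlier results on model dependence are mostly local. Continuity in the market price of risk is studied in [LŽ07], and stability under changes of volatility in [Wes16]. Derivatives and expansions are obtained in [BS18], [LMŽ18], [MS19], and [MS21], and differentiability of quadratic BSDEs in a parameter in [AID07]. Regularity in the initial wealth or in the preferences is treated in [KS06], [MSZ20], and [MZ26]. The closest global statement is due to Kramkov and Pulido [KP19]: along a one-parameter analytic family, completeness fails either everywhere or on an at most countable set. We know of no earlier variation bound, or realization theorem, for the value function along a line of models. Our setting is narrower than that of [MS21] in the utility, in the absence of jumps, and in the bound on the Sharpe ratios. It is wider in that no relation between the volatilities of $R$ and $\widetilde R$ is required.

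The exponent $p^*$ comes from the measure that weights the expansions in [MS21]. Its density is proportional to $X_T^{1-\gamma}$, where $X$ is the optimal wealth. Both $X_T$ and the marginal utility $X_T^{-\gamma}$ are integrable, which puts this density in the dual of $\mathbb L^{p^*}$. On the other hand, the local data of the market are rational in $\varepsilon$, and so have bounded variation state by state.

These two facts are not enough, because the sensitivity also involves the square of the hedging demand. That process depends on $\varepsilon$, and could concentrate, for each $\varepsilon$, exactly where the market is turning. The main step is to control this effect. We combine dyadic chaining, as in the Rademacher–Menshov inequality, with a continuation in the risk aversion that starts from logarithmic utility. The absorption of the error term is in the spirit of [Mey63].

Section 2 sets up the problem, and Section 3 introduces the local data and the Bellman equation. The theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 gives examples, including one with jumps. The Appendix contains a decomposition used in the constructions.

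## 2. The model

We work on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ with the usual conditions and trivial $\mathcal F_0$, and write $\mathbb E_\tau:=\mathbb E[\,\cdot\,|\mathcal F_\tau]$. There are $d$ stocks, and the interest rate is zero.

### 2.1. The line of models

Let $R$ and $\widetilde R$ be continuous $\mathbb R^d$-valued semimartingales starting at $0$, and let $J\subseteq\mathbb R$ be an interval, possibly unbounded. We can always write

$$dR^\varepsilon=(\sigma^\varepsilon)^\top dW+b^\varepsilon dA,\qquad \sigma^\varepsilon=\sigma+\varepsilon\widetilde\sigma,\quad b^\varepsilon=b+\varepsilon\widetilde b.$$

Here $A$ is continuous, adapted, and increasing, and $\sigma,\widetilde\sigma$ are predictable $2d\times d$ matrices. The process $W$ is a $2d$-dimensional continuous local martingale with $d\langle W\rangle=\Pi\,dA$, where $\Pi$ is an orthogonal projection whose range contains the columns of $\sigma$ and $\widetilde\sigma$.

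To obtain this form, choose $A$ dominating the drifts and brackets. Let $(\sigma\ \widetilde\sigma)$ be the symmetric square root of the covariance rate of $(R,\widetilde R)$, and integrate its pseudo-inverse against the martingale part. Integrands for $W$ are always taken in the range of $\Pi$.

**Assumption 2.1.** There are a predictable process $\Theta\geq0$ and a constant $K$ such that $\int_0^T\Theta^2dA\le K$ and

$$|v^\top b^\varepsilon|\le\Theta\,|\sigma^\varepsilon v|,\qquad v\in\mathbb R^d,\ \varepsilon\in J.$$

Thus $\Theta$ bounds the instantaneous Sharpe ratio of every portfolio in every model.

**Remark 2.2.** The assumption holds with $J=\mathbb R$ if the market in which both $R$ and $\widetilde R$ are traded has a bounded mean-variance tradeoff. For bounded $J$, it also covers drift perturbations $R^\varepsilon=M+\int d\langle M\rangle(\lambda+\varepsilon\zeta)$ with $\langle\lambda\cdot M\rangle_T$ and $\langle\zeta\cdot M\rangle_T$ bounded. The matrix $\sigma^\varepsilon$ may be degenerate, and its rank may depend on $\varepsilon$.

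Our constructions use the following class. A *Brownian line* has $d=1$, $T=2$, the augmented filtration of a two-dimensional Brownian motion $W$, and

$$dR^\varepsilon=(\sigma+\varepsilon\widetilde\sigma)^\top(dW+\vartheta\,dt),$$

where $\sigma,\widetilde\sigma,\vartheta$ are bounded and predictable, and $\sigma+\varepsilon\widetilde\sigma$ never vanishes. It satisfies Assumption 2.1 with $J=\mathbb R$ and $\Theta=|\vartheta|$, and all its models share an equivalent martingale measure.

### 2.2. The investment problem

Fix $\gamma>0$. Let $U(x)=x^{1-\gamma}/(1-\gamma)$ if $\gamma\ne1$, and $U(x)=\log x$ if $\gamma=1$. As in [MS21], set

$$u(x,\varepsilon):=\sup\big\{\mathbb E[U(X_T)]:\ X=x+H\cdot R^\varepsilon\ge0\big\},\qquad x>0,\ \varepsilon\in J.$$

By scaling,

$$u(x,\varepsilon)=U\big(xe^{c(\varepsilon)}\big),$$

where $c$ is the logarithm of the certainty equivalent of unit capital. We show in Section 3 that $c$ is bounded, so $c$ and $u(x,\cdot)$ have the same regularity.

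For $p\ge1$, we write

$$\operatorname{Var}_p(f;J):=\sup\sum_{k=1}^n|f(\varepsilon_k)-f(\varepsilon_{k-1})|^p,$$

the supremum being over all $n$ and all $\varepsilon_0\le\dots\le\varepsilon_n$ in $J$.

## 3. The local data and the opportunity process

Assumption 2.1 is in force throughout this section.

### 3.1. Variation of the local data

Let $P^\varepsilon$ be the orthogonal projection onto the range of $\sigma^\varepsilon$. For $\varepsilon\in J$, there is a unique $\theta^\varepsilon$ in this range with $b^\varepsilon=(\sigma^\varepsilon)^\top\theta^\varepsilon$, and $|\theta^\varepsilon|\le\Theta$. With $0/0:=0$, put

$$D(\varepsilon,\varepsilon'):=\|P^\varepsilon-P^{\varepsilon'}\|+|\theta^\varepsilon-\theta^{\varepsilon'}|/\Theta.$$

**Lemma 3.1.** *There is a constant $C_d$, depending only on $d$, such that for all $\varepsilon_0\le\dots\le\varepsilon_n$ in $J$,*

$$\sum_{k=1}^nD(\varepsilon_{k-1},\varepsilon_k)\le C_d.$$

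*Proof.* Fix $(\omega,t)$, and let $r$ be the largest rank of $\sigma^\varepsilon$, $\varepsilon\in\mathbb R$. We may assume $r\geq1$. Choose $r$ columns that are independent for some $\varepsilon$. Let $s$ be the matrix they form, and let $a$ consist of the corresponding coordinates of $b^\varepsilon$.

Outside the at most $d$ zeros of a minor of $s$, these columns span the range of $\sigma^\varepsilon$, and

$$P^\varepsilon=s(s^\top s)^{-1}s^\top,\qquad\theta^\varepsilon=s(s^\top s)^{-1}a.$$

Each entry is a ratio of polynomials of degree at most $2d$. After removing at most $5d$ points from $J$, it is therefore monotone on each remaining interval. The entries of $P^\varepsilon$ and $\theta^\varepsilon/\Theta$ are bounded by $1$ on all of $J$, and the claim follows. ∎

For logarithmic utility, the optimal wealth is $x/\mathcal E(-\theta^\varepsilon\cdot W)$, so

$$c(\varepsilon)=\frac12\,\mathbb E\int_0^T|\theta^\varepsilon|^2dA\qquad(\gamma=1).\tag{1}$$

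### 3.2. The Bellman equation

We shall vary the risk aversion, and denote its running value by $\rho>0$. Consider the equation

$$dL=-h^{\rho,\varepsilon}(L_-,Z)\,dA+Z^\top dW+dN,\qquad L_T=1,\tag{2}$$

where $N$ is a local martingale with $[N,W]=0$, and

$$h^{\rho,\varepsilon}(l,z):=\frac{1-\rho}{2\rho}\,\frac{|l\theta^\varepsilon+P^\varepsilon z|^2}{l}.$$

A solution is *$\Lambda$-bounded* if $\Lambda^{-1}\le L\le\Lambda$. Since $A$ is continuous, we do not distinguish $L$ from $L_-$ in drifts.

We use the following result of Nutz [Nut12a, Section 2.2 and Corollary 3.12]; see also [Nut12b, Section 4.2]. Let $\rho\ne1$. Suppose that the continuous returns $M+\int d\langle M\rangle\lambda$ admit an equivalent local martingale measure, and that the value for the utility $x^{1-\rho}/(1-\rho)$ is finite. The *opportunity process* is the càdlàg process with

$$\frac{L_t}{1-\rho}=\operatorname*{ess\,sup}_X\frac{\mathbb E_t[(X_T/X_t)^{1-\rho}]}{1-\rho},$$

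where $X$ ranges over the strictly positive wealth processes. It satisfies

$$dL=-\frac{1-\rho}{2\rho L_-}(L_-\lambda+\varphi)^\top d\langle M\rangle(L_-\lambda+\varphi)+\varphi^\top dM+dN',$$

with $N'$ a local martingale orthogonal to $M$.

**Proposition 3.2.** *For $\rho>0$ and $\varepsilon\in J$, equation (2) has a $\Lambda$-bounded solution $L^{\rho,\varepsilon}$, with $\Lambda=\exp(|1-\rho|K/(2\rho))$. For $\gamma\ne1$,*

$$c(\varepsilon)=\frac{\log L_0^{\gamma,\varepsilon}}{1-\gamma}.\tag{3}$$

*Proof.* For $\rho=1$, take $L=1$ and $Z=0$. Let $\rho\neq1$. By Novikov's criterion, $Y:=\mathcal E(-\theta^\varepsilon\cdot W)$ is the density process of an equivalent local martingale measure. The process $Y^{1-1/\rho}$ is a positive martingale multiplied by $\exp\big(\frac{1-\rho}{2\rho^2}\int|\theta^\varepsilon|^2dA\big)$. Since $XY$ is a supermartingale, Hölder's inequality gives, for $\rho<1$,

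$$\mathbb E_t[(X_T/X_t)^{1-\rho}]\le\big(\mathbb E_t[(Y_T/Y_t)^{1-1/\rho}]\big)^\rho\le e^{(1-\rho)K/(2\rho)}.$$

For $\rho>1$, both inequalities are reversed. Together with the choice of a constant $X$, this bounds the opportunity process as claimed.

Let $Z$ be the Kunita–Watanabe integrand of its martingale part with respect to $W$. Then $\sigma^\varepsilon\lambda=\theta^\varepsilon$ and $\sigma^\varepsilon\varphi=P^\varepsilon Z$, which gives (2). Formula (3) follows from the definition of $L_0$. ∎

## 4. Regularity theorems

### 4.1. The variation bound

**Theorem 4.1.** *Let $R$ and $\widetilde R$ be continuous, and let Assumption 2.1 hold.*

1. *If $\gamma=1$, then $\operatorname{Var}_1(c;J)\le C_dK$.*
2. *If $\gamma\ne1$, there are $p=p(\gamma,K)\in(1,p^*)$ and $C=C(\gamma,K,d)$ such that $\operatorname{Var}_p(c;J)\le C$.*

*In particular, $c$ and $u(x,\cdot)$ have finite $p^*$-variation on $J$.*

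**Corollary 4.2.** *Under the same conditions, $c$ has one-sided limits everywhere and at most countably many discontinuities. If $\gamma=1$, it is differentiable almost everywhere. If $\gamma\ne1$, then, with $p$ as in Theorem 4.1 and for almost every $\varepsilon_0\in J$,*

$$c(\varepsilon)=c(\varepsilon_0)+O\big(|\varepsilon-\varepsilon_0|^{1/p}\big),\qquad\varepsilon\to\varepsilon_0.$$

### 4.2. Attainable value functions

**Theorem 4.3.** *Let $\gamma\ne1$ and $\alpha\in(1/p^*,1]$. For every compactly supported $\alpha$-Hölder function $f:\mathbb R\to\mathbb R$, there is a Brownian line for which $c-f$ is constant on $\mathbb R$.*

The two theorems combine into a characterization.

**Corollary 4.4.** *Let $\gamma\ne1$, and let $f:[0,1]\to\mathbb R$ be continuous. The following are equivalent.*

1. *$\operatorname{Var}_p(f;[0,1])<\infty$ for some $p\in[1,p^*)$.*
2. *There are a line of continuous models satisfying Assumption 2.1 on $[0,1]$, and an increasing homeomorphism $\varphi$ of $[0,1]$, such that $c\circ\varphi-f$ is constant.*

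### 4.3. Logarithmic utility

The seminorm of the Besov space $B^1_{1,1}$ is

$$\|f\|_{\mathcal B}:=\int_{\mathbb R}\int_{\mathbb R}\frac{|f(\varepsilon+t)-2f(\varepsilon)+f(\varepsilon-t)|}{t^2}\,d\varepsilon\,dt.$$

It is invariant under affine changes of the variable.

**Theorem 4.5.** *Let $\gamma=1$, and let $f:\mathbb R\to\mathbb R$ be continuous with compact support. Then $c-f$ is constant for some line of continuous one-stock models satisfying Assumption 2.1 on $\mathbb R$ if and only if $\|f\|_{\mathcal B}<\infty$. In that case, a Brownian line can be used.*

**Remark 4.6.** The utilities in [MS21] have relative risk aversion between two constants $c_1$ and $c_2$. By Theorem 4.3, no variation exponent below $\max(c_2,1/c_1)$ can hold for that whole class. We do not prove an upper bound for non-constant relative risk aversion.

## 5. Proof of the variation bound

In Sections 5.1–5.3, we fix $\gamma\ne1$ and let $\Gamma$ be the closed interval with endpoints $1$ and $\gamma$. The letter $C$ denotes constants that depend only on $\gamma$, $K$, $\Lambda$, $d$, and the exponents in use.

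### 5.1. Preliminary estimates

We recall Garsia's lemma [DM82, Theorem VI.99]. Let $B$ be continuous, adapted, and increasing, with $B_0=0$. Suppose that $\xi\ge0$ is integrable and $\mathbb E_\tau[B_T-B_\tau]\le\mathbb E_\tau[\xi]$ for all stopping times $\tau$. Then, for $q\ge1$,

$$\mathbb E[B_T^q]\le q\,\mathbb E[\xi B_T^{q-1}],\qquad\mathbb E[B_T^q]\le q^q\,\mathbb E[\xi^q].\tag{4}$$

For constant $\xi$, iteration gives the energy inequalities $\mathbb E_\tau[(B_T-B_\tau)^k]\le k!\,\xi^k$, $k\in\mathbb N$.

With a $\Lambda$-bounded solution $(L,Z,N)$ of (2), associate

$$\pi:=\frac1\rho\Big(\theta^\varepsilon+\frac{P^\varepsilon Z}{L_-}\Big),\qquad X:=\mathcal E\Big(\int_0^\cdot\pi^\top(dW+\theta^\varepsilon dA)\Big).$$

Let $a\in\mathbb R$, and let $dL'=-\mu\,dA+Z'^\top dW+dN'$ with $N'$ a local martingale orthogonal to $W$. By Itô's formula, the drift rate of $X^aL'$ with respect to $A$ is

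$$X^a\Big[L'\Big(a\pi^\top\theta^\varepsilon+\tfrac12a(a-1)|\pi|^2\Big)+a\pi^\top Z'-\mu\Big].\tag{5}$$

The next lemma is a reverse Hölder inequality. The connection of such inequalities with bounds on $L$ is studied in [Nut10]. The strict inequality $p_0<p^*$ is a self-improvement of the type found by Gehring [Geh73], and here it has a direct proof.

**Lemma 5.1.** *There is $p_0=p_0(\gamma,\Lambda)\in(1,p^*)$ with the following property. Put $r=p_0/(p_0-1)$. For $(\rho,\varepsilon)\in\Gamma\times J$, every $\Lambda$-bounded solution satisfies*

$$\mathbb E_\tau\int_\tau^T|Z|^2dA\le3\Lambda^2,\qquad\mathbb E_t\Big[\sup_{s\ge t}(X_s/X_t)^{(1-\rho)r}\Big]\le C\tag{6}$$

*for all stopping times $\tau$ and all $t$.*

*Proof.* The drift of $L$ has constant sign, so localization gives $\mathbb E_\tau\int_\tau^T|h^{\rho,\varepsilon}(L,Z)|dA\le\Lambda$. Itô's formula for $L^2$ then yields $\mathbb E_\tau\big[[L]_T-[L]_\tau\big]\le3\Lambda^2$. This proves the first bound, and shows that the martingale part of $L$ is square-integrable.

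For the second bound, note that

$$\pi^\top Z=L\pi^\top(\rho\pi-\theta^\varepsilon),\qquad h^{\rho,\varepsilon}(L,Z)=\tfrac12\rho(1-\rho)L|\pi|^2.$$

By (5), for a constant $\ell$, the drift rate of $X^a(L-\ell)$ is

$$X^a\Big[\tfrac12\big(L(a+\rho)(a+\rho-1)-\ell a(a-1)\big)|\pi|^2-\ell a\,\pi^\top\theta^\varepsilon\Big].$$

Put $S:=X^a|L-\ell|$, with the following choices, where $\eta>0$ is small.

- If $\gamma<1$, take $a=1+\eta$ and $\ell=2\Lambda$. The coefficient of $X^a|\pi|^2$ in the drift of $S$ is at most $\Lambda\eta(1+\eta)-\gamma/(2\Lambda)$.
- If $\gamma>1$, take $a=-\rho-\eta$ and $\ell=1/(2\Lambda)$. That coefficient is at most $\Lambda\eta(1+\eta)/2-1/(2\Lambda)$.

Fix $\eta=\eta(\gamma,\Lambda)$ for which the relevant bound is negative. Since $1/(2\Lambda)\le|L-\ell|\le2\Lambda$, Young's inequality bounds the drift rate of $S$ by $C\Theta^2S$. Hence $S\exp(-C\int\Theta^2dA)$ is a positive supermartingale, and

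$$\mathbb P\Big[\sup_{s\ge t}(X_s/X_t)^a>y\,\Big|\,\mathcal F_t\Big]\le C/y,\qquad y>0.\tag{7}$$

Let $\bar r=(1+\eta)/(1-\gamma)$ if $\gamma<1$, and $\bar r=(\gamma+\eta)/(\gamma-1)$ if $\gamma>1$. In both cases, $\bar r>p^*/(p^*-1)$. Choose $r$ strictly between these two numbers. For all $\rho\in\Gamma$,

$$0\le\frac{(1-\rho)r}{a}\le\frac r{\bar r}<1,$$

so integrating (7) proves the second bound. ∎

Increasing $p_0$ preserves the lemma. We therefore assume that $p_0$ is a dyadic rational in $(1,p^*)$.

**Lemma 5.2.** *Let $(L,Z,N)$ and $(L',Z',N')$ be $\Lambda$-bounded solutions for $(\rho,\varepsilon)$ and $(\rho',\varepsilon')$ in $\Gamma\times J$. Set*

$$w:=\Theta^2+|Z|^2+|Z'|^2,\qquad G:=\int_0^\cdot\big(|\rho-\rho'|+D(\varepsilon,\varepsilon')\big)w\,dA.$$

*Then*

$$|L_t-L_t'|^{p_0}\le C\,\mathbb E_t[(G_T-G_t)^{p_0}],\tag{8}$$

$$\mathbb E\Big[\Big(\int_0^T|Z-Z'|^2dA\Big)^q\Big]\le C\,\mathbb E[G_T^{2q}],\qquad q\ge p_0.\tag{9}$$

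*If $\varepsilon=\varepsilon'$, then also*

$$\mathbb E_\tau\int_\tau^T|Z-Z'|^2dA\le C|\rho-\rho'|^2.\tag{10}$$

*In particular, (2) has only one solution that is bounded and bounded away from zero.*

*Proof.* Denote the two generators by $h$ and $h'$, and put $\delta:=L'-L$. The formula for the generator gives

$$|h-h'|(L',Z')\,dA\le C\,dG,\qquad|h(L',Z')-h(L,Z)|\le C\big(|\delta|w+|Z'-Z|\sqrt w\big).\tag{11}$$

By (6) and the energy inequalities, all $\mathcal F_\tau$-conditional moments of $\int_\tau^Tw\,dA$ are bounded.

Apply (5) with $a=1-\rho$ and complete the square. The drift rate of $X^{1-\rho}L'$ is

$$X^{1-\rho}\Big[(h-h')(L',Z')-\frac{\rho(1-\rho)}2L'\Big|\pi-\frac{L'\theta^\varepsilon+P^\varepsilon Z'}{\rho L'}\Big|^2\Big].$$

The same computation shows that $X^{1-\rho}L$ has no drift. Let $\iota$ be the sign of $1-\gamma$, so that $\iota(1-\rho)\ge0$. Then

$$\iota X^{1-\rho}\delta-C\int_0^\cdot X^{1-\rho}dG$$

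is a local supermartingale. By (6), it is dominated by an integrable random variable, so it is a supermartingale. Since $\delta_T=0$,

$$-\iota\delta_t\le C\,\mathbb E_t\Big[\sup_{s\ge t}(X_s/X_t)^{1-\rho}\,(G_T-G_t)\Big].$$

Hölder's inequality and (6) give one side of (8). Exchanging the two solutions gives the other. Uniqueness is the case $G=0$.

Next, apply Itô's formula to $\delta^2$ and use (11). After Young's inequality absorbs the term containing $|Z'-Z|$, we obtain

$$\mathbb E_\tau\int_\tau^T|Z'-Z|^2dA\le C\,\mathbb E_\tau\Big[\int_\tau^T|\delta|\,dG+\int_\tau^T\delta^2w\,dA\Big].\tag{12}$$

If $\varepsilon=\varepsilon'$, then (8) gives $|\delta|\le C|\rho-\rho'|$, and (10) follows from (12).

For (9), put $\delta_t^*:=\sup_{s\le t}|\delta_s|$ and $B:=\int w\,dA$. We have

$$\int_\tau^T(\delta^*_s)^2dB_s=(\delta^*_\tau)^2(B_T-B_\tau)+\int_{(\tau,T]}(B_T-B_s)\,d(\delta_s^*)^2.$$

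The optional projection of $(B_T-B_s)_{s\le T}$ is bounded. Thus the right-hand side of (12) is at most $C\,\mathbb E_\tau[\delta_T^*G_T+(\delta_T^*)^2]$. By (8) and Doob's inequality, $\mathbb E[(\delta_T^*)^{2q}]\le C\,\mathbb E[G_T^{2q}]$ for $q\geq p_0$. Now (4) proves (9). ∎

### 5.2. Chaining in the model parameter

From now on, $\Lambda=\exp(|1-\gamma|K/(2\gamma))$. By Proposition 3.2, this value serves for all $\rho\in\Gamma$.

Fix $\kappa\in(0,1)$ and points $\varepsilon_0\le\dots\le\varepsilon_n$ in $J$, with $n=2^m$. Constants may depend on $\kappa$, but not on $m$ or on the points. For $0\le j\le m$, let $\mathcal D_j$ be the partition of $[0,n]$ into $2^j$ equal intervals. For $I=[I^-,I^+]\in\mathcal D_j$, put

$$D_I:=\sum_{I^-<k\le I^+}D(\varepsilon_{k-1},\varepsilon_k).$$

The triangle inequality and Lemma 3.1 give

$$D(\varepsilon_{I^-},\varepsilon_{I^+})\le D_I,\qquad\sum_{I\in\mathcal D_j}D_I\le C_d.\tag{13}$$

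For a predictable process $v$, write $\|v\|^2:=\int_0^T|v|^2dA$, which is a random variable. For a family $V=(V^0,\dots,V^n)$ of predictable processes, let $\Delta_IV:=V^{I^+}-V^{I^-}$ and define

$$\mathcal G_q(V):=\sum_{j=0}^m2^{-\kappa j}\sum_{I\in\mathcal D_j}\mathbb E\Big[\Big(\int_0^TD_I\big(|V^{I^-}|^2+|V^{I^+}|^2\big)dA\Big)^q\Big],$$

$$\mathcal Q_q(V):=\mathbb E\|V^0\|^{2q}+\sum_{j=0}^m2^{-\kappa j}\sum_{I\in\mathcal D_j}\mathbb E\|\Delta_IV\|^{2q}.$$

The first quantity measures the size of $V$ where the market changes. The second measures the oscillation of $V$ in the parameter.

**Lemma 5.3.** *For $q\ge1$, we have $\mathcal G_q(V)\le C\,\mathcal Q_q(V)$.*

*Proof.* Put $v_{[0,n]}:=|V^0|+|\Delta_{[0,n]}V|$. For any other dyadic interval $H$, put $v_H:=|\Delta_HV|+|\Delta_{H'}V|$, where $H'$ is the sibling of $H$.

Let $I\in\mathcal D_j$ have ancestors $I_0\supset\dots\supset I_j=I$. The left endpoints of $I_{l-1}$ and $I_l$ either coincide or are the two endpoints of the sibling of $I_l$. Hence $|V^{I^\pm}|\le\sum_{l\le j}v_{I_l}$. Minkowski's inequality, followed by Hölder's inequality with geometric weights, gives

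$$\Big(\int_0^TD_I|V^{I^\pm}|^2dA\Big)^q\le C\sum_{l=0}^j2^{\kappa(j-l)/2}\Big(\int_0^TD_I\,v_{I_l}^2\,dA\Big)^q.$$

For fixed $H\in\mathcal D_l$, we use $q\ge1$ and (13) to get

$$\sum_{I\in\mathcal D_j,\ I\subseteq H}\Big(\int_0^TD_I\,v_H^2\,dA\Big)^q\le C_d^q\,\|v_H\|^{2q}.$$

Since $\sum_{j\ge l}2^{-\kappa j}2^{\kappa(j-l)/2}\le C2^{-\kappa l}$, it follows that

$$\mathcal G_q(V)\le C\sum_{l=0}^m2^{-\kappa l}\sum_{H\in\mathcal D_l}\mathbb E\|v_H\|^{2q}\le C\,\mathcal Q_q(V).\qquad∎$$

Let $Z^\rho:=(Z^{\rho,\varepsilon_k})_{0\le k\le n}$ be the family of integrands from Proposition 3.2. Apply (9) to the endpoints of each dyadic interval. By (13), the terms containing $\Theta$ contribute at most a constant multiple of $(C_dK)^{2q}$ at each level. Together with (6), this gives

$$\mathcal Q_q(Z^\rho)\le C\big(1+\mathcal G_{2q}(Z^\rho)\big),\qquad q\ge p_0,\ \rho\in\Gamma.\tag{14}$$

### 5.3. Closing the estimates by varying the risk aversion

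Lemma 5.3 and (14) bound $\mathcal G_q$ in terms of $\mathcal G_{2q}$, so they do not close by themselves. For the difference of two families with nearby risk aversions, however, (10) lets us halve the exponent and gain a small factor.

**Lemma 5.4.** *We have $\mathcal G_{p_0}(Z^\gamma)\le C$.*

*Proof.* Choose $i\in\mathbb N$ such that $q:=2^ip_0$ is an integer. All quantities below are finite by (6).

Let $\rho,\rho'\in\Gamma$ with $|\rho-\rho'|\le\eta$, and put $V:=Z^{\rho'}-Z^\rho$. By (10), each of the processes $v=V^0$ and $v=\Delta_IV$ satisfies $\mathbb E_\tau\int_\tau^T|v|^2dA\le C\eta^2$. Applying the first inequality of (4) $q$ times, we get

$$\mathbb E\|v\|^{4q}\le C\eta^{2q}\,\mathbb E\|v\|^{2q}.$$

Therefore, by Lemma 5.3 and (14),

$$\begin{aligned}\mathcal G_{2q}(V)&\le C\mathcal Q_{2q}(V)\le C\eta^{2q}\mathcal Q_q(V)\\&\le C\eta^{2q}\big(\mathcal Q_q(Z^\rho)+\mathcal Q_q(Z^{\rho'})\big)\\&\le C\eta^{2q}\big(1+\mathcal G_{2q}(Z^\rho)+\mathcal G_{2q}(Z^{\rho'})\big).\end{aligned}$$

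Also, $\mathcal G_{2q}(Z^{\rho'})\le C\big(\mathcal G_{2q}(Z^\rho)+\mathcal G_{2q}(V)\big)$. For a sufficiently small $\eta$, which does not depend on the points $\varepsilon_k$, we conclude that

$$\mathcal G_{2q}(Z^{\rho'})\le C\big(1+\mathcal G_{2q}(Z^\rho)\big).$$

At $\rho=1$, the family $Z^\rho$ vanishes. A fixed number of steps of length at most $\eta$ leads from $1$ to $\gamma$, so $\mathcal G_{2q}(Z^\gamma)\le C$.

Finally, Lemma 5.3 and (14) give $\mathcal G_s(Z^\gamma)\le C(1+\mathcal G_{2s}(Z^\gamma))$ for $s\ge p_0$. Apply this with $s=q,q/2,\dots,p_0$. ∎

### 5.4. Conclusion

*Proof of Theorem 4.1.* For $\gamma=1$, use (1), Lemma 3.1, and the inequality

$$\tfrac12\big||\theta^\varepsilon|^2-|\theta^{\varepsilon'}|^2\big|\le\Theta^2D(\varepsilon,\varepsilon').$$

Let $\gamma\ne1$. Fix $p\in(p_0,p^*)$, and choose $\kappa$ with $(1-\kappa)p>p_0$. By (3), (8), and the level $j=m$ in Lemma 5.4,

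$$\sum_{k=1}^n|c(\varepsilon_k)-c(\varepsilon_{k-1})|^{p_0}\le C\big(1+2^{\kappa m}\mathcal G_{p_0}(Z^\gamma)\big)\le Cn^\kappa.\tag{15}$$

By repeating points, we obtain the bound $Cn^\kappa$ for every $n$.

Now take any finite increasing sequence in $J$, and order the absolute increments of $c$ along it as $a_1\ge a_2\ge\dots$. Applying (15) to the at most $2k$ endpoints of the $k$ largest increments gives $ka_k^{p_0}\le Ck^\kappa$. Hence

$$\sum_ka_k^p\le C\sum_{k\ge1}k^{-(1-\kappa)p/p_0}<\infty.\qquad∎$$

*Proof of Corollary 4.2.* Let $p$ be as in Theorem 4.1, with $p=1$ if $\gamma=1$. The function $g(\varepsilon):=\operatorname{Var}_p(c;J\cap(-\infty,\varepsilon])$ is bounded and nondecreasing, and

$$|c(\varepsilon)-c(\varepsilon')|^p\le|g(\varepsilon)-g(\varepsilon')|.$$

It has one-sided limits, at most countably many jumps, and a finite derivative almost everywhere. This gives the assertions about continuity and the pointwise bound. For $\gamma=1$, the function $c$ has bounded variation and so is differentiable almost everywhere. ∎

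## 6. Construction of models with a prescribed value function

### 6.1. Deterministic coefficients

**Lemma 6.1.** *There is an absolute constant $C_0$ with the following property. Let $f$ be continuous and equal to a constant $f_\infty$ outside a compact set, and let*

$$|f_\infty|+C_0\|f\|_{\mathcal B}<k_0<\infty.$$

*Then there are Borel functions $\sigma,\widetilde\sigma,\vartheta:[1,2]\to\mathbb R^2$, with $|\sigma|,|\widetilde\sigma|\le1$, $|\vartheta|^2\le2k_0$, and $\sigma^\varepsilon\neq0$, such that*

$$\int_1^2\frac{(\vartheta^\top\sigma^\varepsilon)^2}{|\sigma^\varepsilon|^2}\,dt=k_0+f(\varepsilon),\qquad\varepsilon\in\mathbb R.$$

For a Brownian line, this integrand is $|\theta^\varepsilon|^2$.

*Proof.* For $s\in\mathbb R$ and $y>0$, let

$$\psi_{s,y}(\varepsilon):=\frac{y^2}{y^2+(\varepsilon-s)^2}.$$

By Lemma A.1, $f=f_\infty+\int\psi_{s,y}\,d\mu$ for a signed measure $\mu$ of total variation at most $C_0\|f\|_{\mathcal B}$. Thus

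$$k_0+f=\int\psi_{s,y}\,d\mu^++\int(1-\psi_{s,y})\,d\mu^-+m_0,\qquad m_0:=k_0+f_\infty-\|\mu^-\|>0.$$

The total mass $M:=\|\mu^+\|+\|\mu^-\|+m_0$ is at most $2k_0$.

With $\sigma^\varepsilon=(y,\varepsilon-s)/(1+y+|s|)$, the integrand in the lemma equals $M\psi_{s,y}$ for $\vartheta=(\sqrt M,0)$, and $M(1-\psi_{s,y})$ for $\vartheta=(0,\sqrt M)$. With $\sigma^\varepsilon=(1,0)$ and $\vartheta=(\sqrt M,0)$, it equals $M$.

The weights $\mu^+/M$, $\mu^-/M$, and $m_0/M$ define a probability measure on these choices. It is the image of Lebesgue measure on $[1,2]$ under a Borel map, which gives the required coefficients. ∎

*Proof of Theorem 4.5.* If $\|f\|_{\mathcal B}<\infty$, let $R^\varepsilon=W^1$ on $[0,1]$, apply Lemma 6.1 to $2f$ on $[1,2]$, and use (1).

For the converse, by (1) and Tonelli's theorem, it suffices to show that $\varepsilon\mapsto|\theta^\varepsilon|^2$ has seminorm at most $C\Theta^2$ for each $(\omega,t)$. If $\sigma$ and $\widetilde\sigma$ are linearly dependent, Assumption 2.1 on $\mathbb R$ makes this function constant outside at most one point. Otherwise, an affine substitution $\xi=(\varepsilon-s)/y$ puts it in the form

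$$\frac{(a_0+a_1\xi)^2}{1+\xi^2}=a_1^2+\frac{a_0^2-a_1^2+2a_0a_1\xi}{1+\xi^2},\qquad|a_0|,|a_1|\le\Theta.$$

The last fraction is a combination of the real and imaginary parts of $1/(\xi-i)$. The seminorm of $1/(\xi-i)$ is

$$\iint\frac{2\,d\xi\,dt}{|\xi-i|\,|\xi+t-i|\,|\xi-t-i|}<\infty.\qquad∎$$

### 6.2. Splitting a Hölder function

In the rest of this section, $\gamma\ne1$, $p:=p^*$, and $\alpha\in(1/p,1]$. For $Q\ge2$, let $\mathcal H$ be the class of functions $F:\mathbb R\to[1/Q,Q]$ for which there is a compact interval $I$ of positive length such that $F=1$ outside $I$ and

$$|F(\varepsilon)-F(\varepsilon')|\le Q\big(|\varepsilon-\varepsilon'|/|I|\big)^\alpha,\qquad\varepsilon,\varepsilon'\in\mathbb R.$$

**Lemma 6.2.** *There are $n\in\mathbb N$, $\beta\in(0,1)$, and $C_1$, depending only on $p,\alpha,Q$, such that every $F\in\mathcal H$ can be written as*

$$F^p=\frac1{n+2}\sum_{i=0}^{n+1}\big(\beta F_i+(1-\beta)B_i\big)^p.\tag{16}$$

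*Here $F_i\in\mathcal H$, and each $B_i$ is smooth, positive, constant outside a compact set, and satisfies*

$$\sup|\log B_i|+\|\log B_i\|_{\mathcal B}\le C_1.$$

*Proof.* We choose $n$ at the end, and the constants $C$ in this proof do not depend on it. By affine invariance, we may take $I=[0,n]$.

Fix $\omega\ge0$, supported in $[-1,1]$, such that $\omega$ and $\omega^p$ are smooth and $\sum_{i\in\mathbb Z}\omega(\cdot-i)^p=1$. Such a function is obtained by normalizing the bump $\exp(-1/(1-x^2))$. Put

$$\chi_i:=\omega(\cdot-i)^p\quad(0\le i\le n),\qquad\chi_{n+1}:=1-\sum_{i=0}^n\chi_i.$$

Let $\eta:=1/(2Q)$, $\beta:=\eta/2$, and $\Psi:=(F^p-\eta^p)^{1/p}$. Since $F\ge2\eta$,

$$|\Psi(\varepsilon)-\Psi(\varepsilon')|\le Cn^{-\alpha}|\varepsilon-\varepsilon'|^\alpha.\tag{17}$$

Define

$$H_i:=\big(\eta^p+(n+2)\chi_i\Psi^p\big)^{1/p},\qquad\bar H_i:=\big(\eta^p+(n+2)\chi_i\Psi(i)^p\big)^{1/p},$$

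$$F_i:=1+\frac{H_i-\bar H_i}\beta,\qquad B_i:=\frac{\bar H_i-\beta}{1-\beta}.$$

Then $\beta F_i+(1-\beta)B_i=H_i$, and (16) holds because $\sum_i\chi_i=1$.

We have $B_i\ge\beta$. For fixed $n$, the functions $\log B_i$ are smooth, constant outside $[-1,n+1]$, and bounded in $C^2$ uniformly in $F$. This gives $C_1$. Moreover, $F_{n+1}=1$, since $\chi_{n+1}$ vanishes on $[0,n]$ and $\Psi=\Psi(n+1)$ outside $[0,n]$.

It remains to show that $F_i\in\mathcal H$ for $i\le n$. The function $g(t):=(\eta^p+t^p)^{1/p}$ satisfies $0\le g'\le1$ and $0\le tg''(t)\le p-1$. For $\Xi(v,y):=g(vy)-g(v\Psi(i))$, this implies

$$|\partial_y\Xi|\le v,\qquad|\partial_v\Xi|\le p\,|y-\Psi(i)|.$$

Now $H_i-\bar H_i=\Xi\big((n+2)^{1/p}\omega(\cdot-i),\Psi\big)$. By (17), for $\varepsilon,\varepsilon'\in[i-1,i+1]$,

$$|F_i(\varepsilon)-F_i(\varepsilon')|\le C(n+2)^{1/p}n^{-\alpha}|\varepsilon-\varepsilon'|^\alpha.$$

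Since $F_i=1$ outside $(i-1,i+1)$, the same bound holds on $\mathbb R$, and it also controls $\sup|F_i-1|$. As $\alpha>1/p$, the constant tends to zero as $n\to\infty$. For large $n$, we therefore have $F_i\in\mathcal H$. ∎

### 6.3. Realizing the splitting in a market

In (16), a mean of order $p$ is composed with an arithmetic mean. Both are produced by news that arrives while the stock has no drift. If the news is independent of the stock, $L$ is a martingale. If it is spanned by the stock, $L^{1/\gamma}$ is a martingale. These are the two extreme cases of the distortion power of Zariphopoulou [Zar01].

*Proof of Theorem 4.3.* Put

$$\nu:=\max(1,\gamma),\qquad\lambda:=\frac{1-\gamma}{2\gamma\nu},\qquad\Phi_0:=e^{(1-\gamma)f/\nu}.$$

Choose $Q$ so large that $\Phi_0\in\mathcal H$, and fix one splitting (16) for each member of $\mathcal H$.

*Step 1: a random sequence of functions.* Let $t_k:=1-2^{-k}$. Suppose that the procedure has not stopped and that $\Phi_{2j}=F\in\mathcal H$. During $[t_{2j},t_{2j+1}]$, draw an index $i$ uniformly from $\{0,\dots,n+1\}$, and set

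$$\Phi_{2j+1}:=\beta F_i+(1-\beta)B_i.$$

During $[t_{2j+1},t_{2j+2}]$, toss a coin. With probability $\beta$, set $\Phi_{2j+2}:=F_i$ and continue. Otherwise, set $\Phi_k:=B_i$ for all $k\ge2j+2$ and stop.

Each draw is a function of the increment of one coordinate of $W$ over its interval. If $\gamma<1$, we use $W^1$ for the indices and $W^2$ for the coins. If $\gamma>1$, we exchange these roles. By (16),

$$\Phi_{2j}^p=\mathbb E_{t_{2j}}[\Phi_{2j+1}^p],\qquad\Phi_{2j+1}=\mathbb E_{t_{2j+1}}[\Phi_{2j+2}].\tag{18}$$

The procedure stops almost surely. Its final function $\Phi_\infty$ is $\mathcal F_1$-measurable, takes countably many values, and satisfies the bound with $C_1$ in Lemma 6.2.

*Step 2: the market.* On $[0,1]$, let $\sigma=(1,0)$ and $\widetilde\sigma=\vartheta=0$, so that $R^\varepsilon=W^1$. On $(1,2]$, use the coefficients that Lemma 6.1 assigns to $\lambda^{-1}\log\Phi_\infty$. By the bound with $C_1$, a single constant $k_0$ serves for all outcomes. We obtain a Brownian line with

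$$\int_1^2|\theta^\varepsilon|^2dt=k_0+\lambda^{-1}\log\Phi_\infty(\varepsilon).$$

*Step 3: the solution of the Bellman equation.* Fix $\varepsilon$. On $[1,2]$, the coefficients are $\mathcal F_1$-measurable, so

$$L_t:=\exp\Big(\frac{1-\gamma}{2\gamma}\int_t^2|\theta^\varepsilon|^2ds\Big)$$

solves (2) with $\rho=\gamma$ and $Z=0$. In particular, $L_1=(e^{\lambda k_0}\Phi_\infty(\varepsilon))^\nu$.

Put $L_{t_k}:=(e^{\lambda k_0}\Phi_k(\varepsilon))^\nu$. For $t\in[t_k,t_{k+1}]$, define

$$L_t:=\begin{cases}\mathbb E_t[L_{t_{k+1}}],&\text{if the draw uses }W^2,\\[2pt]\big(\mathbb E_t[L_{t_{k+1}}^{1/\gamma}]\big)^\gamma,&\text{if the draw uses }W^1.\end{cases}$$

By (18) and the choice of coordinates, this agrees with the prescribed value at $t_k$.

In the first case, $L$ is a stochastic integral against $W^2$. Then $P^\varepsilon Z=\theta^\varepsilon=0$, and (2) holds. In the second case, $L=m^\gamma$ with $dm=\zeta\,dW^1$. Then $Z=(\gamma m^{\gamma-1}\zeta,0)$, and the drift rate of $L$ is

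$$\tfrac12\gamma(\gamma-1)m^{\gamma-2}\zeta^2=-\frac{1-\gamma}{2\gamma}\frac{|P^\varepsilon Z|^2}L,$$

as (2) requires.

Almost every path of $L$ is constant on $[t_k,1]$ for some $k$. Hence $\int_0^1|Z|^2dt<\infty$ almost surely, and the pieces form a solution on $[0,2]$. By Lemma 6.2, it is bounded and bounded away from zero. The uniqueness in Lemma 5.2 and formula (3) give

$$c(\varepsilon)=\frac{\nu\big(\lambda k_0+\log\Phi_0(\varepsilon)\big)}{1-\gamma}=\frac{k_0}{2\gamma}+f(\varepsilon).\qquad∎$$

*Proof of Corollary 4.4.* The $p$-variation is invariant under increasing homeomorphisms, so the second statement implies the first by Theorem 4.1.

Conversely, for a continuous $f$ of finite $p$-variation, the function $g(t):=\operatorname{Var}_p(f;[0,t])$ is continuous; see [FV10, Chapter 5]. Put $\varphi(t):=(t+g(t))/(1+g(1))$. Then $f\circ\varphi^{-1}$ is $1/p$-Hölder. Extend it to a compactly supported $1/p$-Hölder function, and apply Theorem 4.3. ∎

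## 7. Examples

### 7.1. Failure of the expansions throughout an interval

For $\alpha>0$, let

$$w_\alpha(\varepsilon):=\sum_{k\ge0}2^{-k\alpha}\cos(2^k\varepsilon).$$

For $\alpha<1$, this function is $\alpha$-Hölder [Har16]. For $\alpha=3/2$, its derivative is $1/2$-Hölder.

At no point $\varepsilon_0$ does $w_\alpha$ equal a polynomial plus $o(|\varepsilon-\varepsilon_0|^\alpha)$. We recall the standard argument. Take a Schwartz function $\phi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. Then

$$\Big|\int w_\alpha(\varepsilon_0-2^{-k}t)\phi(t)\,dt\Big|=2^{-k\alpha-1}.$$

Since $\phi$ annihilates polynomials, such an expansion would make the left-hand side $o(2^{-k\alpha})$.

Let $f$ be $w_\alpha$ multiplied by a smooth cutoff that equals $1$ near $[0,1]$.

For $\gamma\ne1$ and $\alpha\in(1/p^*,1)$, Theorem 4.3 gives a Brownian line whose value function is differentiable at no point of $[0,1]$. By the proof of Corollary 4.2, its $p$-variation is infinite for $1\le p<1/\alpha$. Letting $\alpha$ decrease to $1/p^*$ shows that $p^*$ is optimal.

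For $\gamma=1$ and $\alpha=3/2$, we have $\|f\|_{\mathcal B}<\infty$. Theorem 4.5 gives a continuously differentiable value function that has a quadratic expansion at no point of $[0,1]$.

### 7.2. A two-stock model with jumps

With jumps, the requirement of nonnegative wealth constrains the portfolio, and this constraint can be arbitrarily rough in $\varepsilon$.

**Proposition 7.1.** *Let $\gamma>0$, and let $f:[0,1]\to[1/3,1/2]$ be continuous. There is a one-period, two-stock model with square-integrable returns affine in $\varepsilon$, and all Sharpe ratios at most $\sqrt3$, for which $u(1,\cdot)$ is finite on $[0,1]$ and, for some $C>0$,*

$$|u(1,\varepsilon)-u(1,\varepsilon')|\ge C^{-1}|f(\varepsilon)-f(\varepsilon')|-C|\varepsilon-\varepsilon'|,\qquad\varepsilon,\varepsilon'\in[0,1].$$

*In particular, $u(1,\cdot)$ can have infinite $p$-variation for every $p$.*

*Proof.* Choose countably many polynomials $q_i$ of degree at most two with $\inf_iq_i=-1/f$ on $[0,1]$. Let $m_i$ be the sum of the absolute values of the coefficients of $q_i$. Let $V$ take values in $(0,1)$, with essential supremum $1$ and $\mathbb E[(1-V)^{-\gamma}]<\infty$. Choose $w_i>0$ so that $\eta:=\sum_iw_i(1+m_i)^2\le1/4$ is small.

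Define a random polynomial $Q(\varepsilon)=Q_0+Q_1\varepsilon+Q_2\varepsilon^2$ and a random variable $G$ as the following mixture:

- with probability $1/4$, $Q\equiv1$ and $G=0$;
- with probability $1/4$, $Q\equiv0$ and $G$ is standard normal;
- with probability $w_i$, $Q=Vq_i$ and $G=0$;
- otherwise, $Q\equiv0$ and $G=0$.

Let the returns be $(Q_0+\varepsilon Q_1+\varepsilon G,\ \varepsilon Q_2-G)$. They vanish with probability at least $1/4$, so the Cauchy–Schwarz inequality bounds every Sharpe ratio by $\sqrt3$.

Since $G$ is unbounded in both directions, an admissible portfolio has the form $(\pi,\varepsilon\pi)$, and its terminal wealth is $1+\pi Q(\varepsilon)$. A number $\pi\ge0$ is admissible exactly when $\pi\le f(\varepsilon)$. In that case, $1+\pi Vq_i(\varepsilon)\ge1-V$.

Put $\Phi(\pi,\varepsilon):=\mathbb E[U(1+\pi Q(\varepsilon))]$. For $\pi\in[0,f(\varepsilon)]$ and sufficiently small $\eta$,

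$$\partial_\pi\Phi\ge\tfrac14(3/2)^{-\gamma}-\eta\,\mathbb E[(1-V)^{-\gamma}]=:a>0.$$

By concavity, $u(1,\varepsilon)=\Phi(f(\varepsilon),\varepsilon)$.

Suppose that $f(\varepsilon)\le f(\varepsilon')$. Then $f(\varepsilon)$ is admissible in both models, and

$$u(1,\varepsilon')-u(1,\varepsilon)\ge a\big(f(\varepsilon')-f(\varepsilon)\big)+\Phi(f(\varepsilon),\varepsilon')-\Phi(f(\varepsilon),\varepsilon).$$

By the mean value theorem, the last difference is at most $2\eta\,\mathbb E[(1-V)^{-\gamma}]\,|\varepsilon-\varepsilon'|$ in absolute value. ∎

## Appendix: decomposition into rational bumps

The following lemma is a form of Calderón's reproducing formula. For the related description of $B^1_{1,1}$ by Möbius transformations, see [AFP85].

**Lemma A.1.** *Let $f$ be continuous with compact support and $\|f\|_{\mathcal B}<\infty$. There is a signed measure $\mu$ on $\mathbb R\times(0,\infty)$, with $\|\mu\|\le C_0\|f\|_{\mathcal B}$ for an absolute constant $C_0$, such that $f(\varepsilon)=\int\psi_{s,y}(\varepsilon)\,d\mu(s,y)$ for every $\varepsilon$.*

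*Proof.* Let $k_y(x):=y/(\pi(y^2+x^2))$ be the Poisson kernel, and set

$$d\mu:=-\frac4\pi(k_y''*f)(s)\,ds\,dy.$$

Since $k_y''$ is even and has integral zero,

$$(k_y''*f)(s)=\frac12\int k_y''(t)\big(f(s+t)-2f(s)+f(s-t)\big)dt.$$

By homogeneity, $\int_0^\infty|k_y''(t)|dy=C/t^2$. This proves the bound on $\|\mu\|$.

For fixed $y$, integrating $\psi_{s,y}$ in $s$ against the density of $\mu$ gives $-4y\,k_y*k_y''*f$. The corresponding Fourier multiplier is

$$4y\xi^2e^{-2y|\xi|}=-\partial_y\big[(1+2y|\xi|)e^{-2y|\xi|}\big].$$

The function in brackets is the Fourier transform of $\bar k_{2y}$, where $\bar k_y(x):=2y^3/(\pi(y^2+x^2)^2)$ is a probability density. Therefore

$$\int_{\{y_1<y<y_2\}}\psi_{s,y}\,d\mu=\bar k_{2y_1}*f-\bar k_{2y_2}*f.$$

Letting $y_1\to0$ and $y_2\to\infty$ proves the claim. ∎
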